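# On the best form of isotropy among those that never lose against independent sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call an isotropic sampling of $\lambda$ directions in $\mathbb R^d$ *safe* if, for every fitness function, the best offspring of a generation is stochastically at least as good as with independent directions. Stratification is safe; rotating a fixed set of several points never is. We show that *Vandermonde isotropy*, with density proportional to $\prod_{i<j}\|u_i-u_j\|^2$, is safe for all $d,\lambda\ge2$. Our main result is that it is asymptotically the best safe sampling, for all fitness functions at once, when $\lambda\to\infty$ and $\ln\lambda/\ln d$ has a finite limit $\alpha$ which is not a positive integer. In this regime no safe sampling exceeds any of its success probabilities by more than a factor $1+o(1/(d+\lambda))$. On the sphere function with perfect line search, the best safe relative gain in convergence rate is then asymptotic to
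$$\frac{(2\ln\lambda)^{n-1}}{n!\,(d+\lambda)},\qquad n=\max(1,\lfloor\alpha\rfloor).$$
Stratifications, and all other negatively correlated safe samplings, obtain only a vanishing fraction of this gain. For $\lambda=2$, Vandermonde isotropy is exactly the best safe sampling on the sphere function, in every dimension.

## 1 Introduction: what is the price of never losing

Gelly, Mary and Teytaud [12] pointed out that isotropy leaves the joint law of the offspring free. They proved that stratified samplings, and some antithetic ones, beat independent ("naive") sampling on the sphere function, and they advised against ever using the naive one. In their experiments the benefit of stratification fades with the dimension, while that of good antithetic samplings persists. Mirrored [8] and mirrored orthogonal [16] samplings have since developed the antithetic idea.

A black-box user does not know the fitness, so it is natural to want this advice to hold for *every* fitness. This raises two questions: (1) how much can a sampling gain if it is never allowed to lose? (2) is stratification the best such sampling? For populations polynomial in $d$, the answer to (1) is a factor at most $1+O(\ln\lambda/d)$. Thus the fading seen in [12] is forced by never losing. The answer to (2) is no: another sampling gains more by an unbounded factor, and it is asymptotically optimal away from $\lambda\approx d,d^2,d^3,\dots$

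Let $d,\lambda\ge2$, and let $\sigma$ be the uniform probability on the unit sphere $S\subset\mathbb R^d$. A *sampling* is a law $\mu$ of $(u_1,\dots,u_\lambda)\in S^\lambda$ which is invariant under permutations and under the simultaneous action of $O(d)$. For a Borel set $A\subset S$, put
$$H_\mu(A)=P(\exists i:\ u_i\in A),\qquad H_0(A)=1-(1-\sigma(A))^\lambda,\qquad G_\mu=H_\mu-H_0 .$$
The index $0$ refers to naive sampling. We call $\mu$ **safe** if $G_\mu(A)\ge0$ for all $A$.

Suppose that the parent $X$ has offspring $X+\tau(u_i)u_i$, where the step size $\tau$ may be constant or given by a line search. The best offspring has fitness below $c$ with probability $H_\mu(A)$, where $A=\{u:f(X+\tau(u)u)<c\}$. For constant $\tau$, every open $A$ comes from a smooth $f$, and by regularity it suffices to test open sets. So safety is exactly stochastic dominance over naive sampling, in one generation, for every fitness.

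For the $(1+\lambda)$-ES with perfect line search on the sphere function, let $v$ be the unit vector toward the optimum. Put $M=\max_i\langle u_i,v\rangle$ and $A_t=\{u:\langle u,v\rangle>t\}$. With $X'$ the next parent, the convergence rate is
$$R_\mu=E\Big[-\ln\frac{\|X'\|}{\|X\|}\Big]=E\big[-\tfrac12\ln(1-M_+^2)\big]=\int_0^1\frac{t}{1-t^2}H_\mu(A_t)\,dt. \tag{1}$$

The proof given in [12] for stratification works for any set $A$, so stratification is safe (see also [13]). Comparing void probabilities with those of a Poisson process is the idea behind weakly sub-Poisson processes [6], which include determinantal and negatively associated processes. Limits on the benefit of repulsion are known for particular families: space-filling designs [9], and determinantal processes in high dimension [3]. Orthogonal sampling has guarantees for restricted classes of functions [14]. The Vandermonde density is the logarithmic gas. It is determinantal for $d=2$ (the circular unitary ensemble) and $d=3$ (the spherical ensemble [1, 5]), and its safety in these two cases is immediate. We know of no earlier result that optimizes over all safe samplings.

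Section 2 shows that the gain of a safe sampling is determined, up to a small error, by the law of two offspring. Section 3 proves that Vandermonde isotropy is safe, establishes its optimality (Theorem 6, the main result), and compares it with stratification.

We use standard facts on spherical harmonics [10]. The space of harmonics of degree $k\ge1$ has dimension $N_k=\frac{2k+d-2}{k+d-2}\binom{k+d-2}{k}\ge(d/k)^k$, which is nondecreasing in $k$. The projection $f\mapsto f_k$ onto it has kernel $N_kP_k(\langle x,y\rangle)$, where $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. A harmonic $Y$ of degree $k$ satisfies $\|Y\|_q\le(q-1)^{k/2}\|Y\|_2$ for $q\geq 2$ [11]. Throughout, $L=2+\ln\lambda$. By duality with $q=L$,
$$\|f_k\|_2\le L^{k/2}\,\|f\|_{L/(L-1)}. \tag{2}$$
We write $\varphi(t)\propto(1-t^2)^{(d-3)/2}$ for the density of $\langle u,v\rangle$ under $\sigma$, and $\Phi$ for its distribution function. We also use the usual cap bound
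$$\sigma(A_t)\le(1-t^2)^{(d-1)/2}\qquad(0\le t\le1). \tag{3}$$

## 2 If the sampling is safe

Put $\kappa_k=-E\,P_k(\langle u_1,u_2\rangle)$. By isotropy, $\kappa_k=-E[Y(u_1)Y(u_2)]$ for every real harmonic $Y$ of degree $k$ and norm 1.

**Theorem 1 (safety forbids rigidity).** *A safe sampling has a bounded density, and for every bounded complex function $f$,*
$$\Big|E\prod_{i=1}^\lambda f(u_i)\Big|\le\Big(\int|f|\,d\sigma\Big)^\lambda. \tag{4}$$
*Moreover,*
$$0\le\kappa_k\le\frac1{\lambda-1},\qquad\sum_{k\ge1}N_k\kappa_k\le1. \tag{5}$$
*Let $p_m$ be the density of $(u_1,\dots,u_m)$ with respect to $\sigma^{\otimes m}$. Then $p_2(x,y)=1-\sum_{k\ge1}N_k\kappa_kP_k(\langle x,y\rangle)$ and, for $2\le m\le\lambda$,*
$$\|p_m-p_{m-1}\otimes1\|_2\le e^m\sqrt{m/\lambda}. \tag{6}$$

**Proof.** Partition $S$ into $n$ cells of measure $1/n$, with diameters tending to 0 as $n\to\infty$. A product of $\lambda$ cells lies in some $B^\lambda$ with $\sigma(B)\le\lambda/n$. By safety its probability is at most $(\lambda/n)^\lambda$. Letting $n\to\infty$ gives $\mu\le\lambda^\lambda\sigma^{\otimes\lambda}$.

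It suffices to prove (4) for $0\le f\le1$. Choose $B_n$ so that $1_{B_n}$ and $f$ have the same integral on every cell. Then $1_{B_n}^{\otimes\lambda}\to f^{\otimes\lambda}$ in the weak-* sense. Since $\mu$ has a density, (4) is the limit of $\mu(B_n^\lambda)\le\sigma(B_n)^\lambda$.

Taking $f=1+tY$ with $t\to0$ gives $\kappa_k\ge0$. The upper bound on $\kappa_k$ follows from $E(\sum_iY(u_i))^2=\lambda(1-(\lambda-1)\kappa_k)$. The Poisson kernel $1+\sum_{k\ge1}t^kN_kP_k$ is nonnegative for $0<t<1$. Taking its expectation at $\langle u_1,u_2\rangle$ and letting $t\to1$ completes (5). The formula for $p_2$ is its Gegenbauer expansion, which converges uniformly by (5).

For (6), let now $n=\lambda-m+1$, and let $\phi_1,\dots,\phi_{m-1},f$ be bounded probability densities. Apply (4) to $\phi_1+\dots+\phi_{m-1}+nf$, and keep the $\lambda!/n!$ terms in which each $\phi_i$ occurs exactly once. This gives
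$$E\Big[\prod_{i<m}\phi_i(u_i)\prod_{j\ge m}f(u_j)\Big]\le\frac{\lambda^\lambda/\lambda!}{n^n/n!}\le e^{m-1}.$$
Let $h$ be real, bounded and centered, with $\|h\|_2=1$. By homogeneity, replacing $f$ with $1+zh$ on the left gives a polynomial in $z\in\mathbb C$ of modulus at most $e^{m-1}(1+|z|^2)^{n/2}$. Cauchy's estimate on $|z|=n^{-1/2}$ for its linear coefficient yields
$$\Big|E\Big[h(u_m)\prod_{i<m}\phi_i(u_i)\Big]\Big|\le e^m/\sqrt n.$$
Let the $\phi_i$ be uniform on shrinking caps of equal radius, and let $h$ run over a countable dense family. We get $\|p_m(x,\cdot)-p_{m-1}(x)\|_2\le e^m/\sqrt n$ for almost every $x\in S^{m-1}$. Finally, $mn\ge\lambda$. □

**Remark.** A sampling for which $\langle u_1,u_2\rangle$ has an atom has no density, so it is not safe. Rotated spherical codes, mirrored pairs and orthogonal frames therefore all lose against naive sampling on some smooth fitness.

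For a set $A$, write $a=\sigma(A)$, $b=1-a$, $h=1_A-a$, and
$$w_k(A)=\binom\lambda2b^{\lambda-2}\|h_k\|_2^2 .$$
Whenever an integer $K\ge1$ is fixed and $\lambda\le d^K$, the letter $C$ denotes constants depending only on $K$, and "$d$ large" means $d\ge d_0(K)$.

**Theorem 2 (only pairs matter).** *Let $\lambda\le d^K$ with $d$ large. For every safe $\mu$ and every Borel set $A$,*
$$\Big|G_\mu(A)-\sum_{k\ge1}\kappa_kw_k(A)\Big|\le\frac{C\,L^C}{\sqrt\lambda\,(d+\lambda)}\,H_0(A). \tag{7}$$
*Also, for $k\ge1$ and $1\le j\le K+1$,*
$$w_k(A)\le CL^kH_0(A),\qquad\sum_{k\ge j}\kappa_kw_k(A)\le C(L/d)^jH_0(A). \tag{8}$$
*In particular, $H_\mu(A)\le(1+CL/d)H_0(A)$.*

**Proof.** Assume $0<a<1$. Put $\eta=\min(1,\lambda a)$, so that $H_0(A)\ge(1-1/e)\eta$, and put $s^2=a\max(a,1/\lambda)$. Then
$$\|h_k\|_2^2\le L^ka^{2-2/L}\le e^2L^ks^2,\qquad\sum_{m=2}^\lambda\binom\lambda mb^{\lambda-m}s^m\le\eta. \tag{9}$$
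The first bound comes from (2). For the second, if $\lambda a\ge1$ then $s=a$ and the terms are binomial probabilities. Otherwise the sum is at most $\sum_{m\ge2}(\lambda a)^{m/2}/m!\le\lambda a$.

The first part of (8) follows from (9). By (5), the sum in its second part is at most $\sup_{k\ge j}w_k/N_k$. For $k<j+K$ use the first part. For $k\ge j+K$ use $w_k\le\lambda^2ab^{\lambda-1}\le\lambda H_0(A)$ and $N_k\ge d^{j+K}/C$. This proves (8).

For (7), write $T(f^1,\dots,f^m)=E\prod_{i\le m}f^i(u_i)$, and $T_m=T(h,\dots,h)$ with $m$ arguments. Then
$$1-H_\mu(A)=E\prod_{i=1}^\lambda(b-h(u_i))=\sum_{m=0}^\lambda(-1)^mc_m,\qquad c_m=\binom\lambda mb^{\lambda-m}T_m .$$
Here $c_0=b^\lambda$, $c_1=0$ and $c_2=-\sum_k\kappa_kw_k$. We have to bound the contribution of $m\ge3$.

If the $f^i$ are centered, $T(f^1,\dots,f^m)$ is the scalar product of $f^1\otimes\dots\otimes f^m$ with $p_m-p_{m-1}\otimes1$. The latter function is invariant under $O(d)$, so we may first average the tensor product over this group. Cauchy–Schwarz and (6) then give, with $g$ uniform in $O(d)$,
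$$|T(f^1,\dots,f^m)|\le e^m\sqrt{m/\lambda}\ \Big(E_g\prod_{i\le m}\langle f^i,f^i\circ g\rangle\Big)^{1/2}. \tag{10}$$
Put $r_k(g)=\langle h_k,h_k\circ g\rangle$ and $r_{\ge j}=\sum_{k\ge j}r_k$. Let $m_0=\lceil\ln^2d\rceil$ and $\theta_m=m^2L/\sqrt d$. Note that $\theta_{m_0}\to0$ as $d\to\infty$.

**Lemma.** *For $2\le m\le m_0$ and $1\le j\le4K$, we have $\|r_{\ge j}\|_m\le Cs^2\theta_m^{\,j}$, the norm being taken on $O(d)$.*

To prove the lemma, give $O(d)$ the bi-invariant metric in which the generators of the rotations of the coordinate planes are orthonormal. Its Ricci curvature is $\varrho=(d-2)/2$, and $r_k$ is an eigenfunction of $-\Delta$ with eigenvalue $k(k+d-2)$. On each of the two components, with its normalized measure, Schur orthogonality gives $\|r_k\|_2=\|h_k\|_2^2/\sqrt{N_k}$.

The Bakry–Émery theorem [4] states that $\|e^{t\Delta}F\|_m\le\|F\|_2$ when $e^{2\varrho t}\ge m-1$, on any compact connected manifold with Ricci curvature at least $\varrho>0$. Hence, for $k\le d-2$,
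$$\|r_k\|_m\le m^{2k}\|r_k\|_2\le e^2s^2(\theta_m\sqrt k)^k.$$
Let $D=6Km$, which is at most $\sqrt d$ for $d$ large. For $k<D$ these bounds decrease with ratio at most $\theta_m\sqrt{eD}\le1/2$. Their sum over $j\le k<D$ is therefore at most $Cs^2\theta_m^j$.

For the remaining degrees, $\|r_{\ge D}\|_\infty\le a$ and $\|r_{\ge D}\|_2\le a/\sqrt{N_D}$, with $N_D\ge d^{D/2}$. So
$$\|r_{\ge D}\|_m\le aN_D^{-1/m}\le\lambda s^2d^{-3K}\le s^2d^{-2K}\le s^2\theta_m^j .$$
This proves the lemma.

We now claim that
$$|T_m|\le\frac{CL^C}{\sqrt\lambda\,(d+\lambda)}\,s^m\qquad\text{for }3\le m\le\min(\lambda,m_0). \tag{11}$$
By (10) and the lemma, $|T_m|\le e^m\sqrt{m/\lambda}\,s^m(C\theta_m)^{m/2}$. There are three cases.

- **$m\ge4K$.** For $d$ large, $C\theta_m\le e^{-4}$, so $(C\theta_m)^{m/2}\le(C\theta_m)^{2K}e^{8K-2m}$. As $e^{-m}m^{4K+1/2}$ is bounded, $|T_m|\le Cs^mL^{2K}/(\sqrt\lambda\,d^K)$. Since $2d^K\ge d+\lambda$, this gives (11).

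- **$m<4K$ and $\lambda\le d$.** It suffices to show $|T_m|\le Cs^m\theta_m^2/\sqrt\lambda$, which we already have for $m\ge4$. For $m=3$, note that $E_gr_1^3=0$, because $r_1(-g)=-r_1(g)$. By Hölder's inequality and the lemma,
$$E_gr_{\ge1}^3=E_g\big[r_{\ge2}\,(r_{\ge1}^2+r_{\ge1}r_1+r_1^2)\big]\le Cs^6\theta_3^4 .$$
Now apply (10).

- **$m<4K$ and $\lambda>d$.** Write $h=h'+h''$ with $h'=\sum_{k<4K}h_k$, and expand $T_m$. By (10), Hölder's inequality and the lemma with $j=1$ and $j=4K$, each term containing $h''$ has modulus at most $Cs^m\theta_m^{2K}/\sqrt\lambda$. This is enough, as in the first case. For the remaining term, (4) gives $|E\prod_i(1+zh'(u_i))|\le(1+|z|^2\|h'\|_2^2)^{\lambda/2}$. Cauchy's estimate yields
$$\binom\lambda m|T(h',\dots,h')|\le\sqrt e\,(\sqrt\lambda\,\|h'\|_2)^m .$$
By (9), $\|h'\|_2\le CL^{2K}s$. So this term has modulus at most $CL^Cs^m\lambda^{-3/2}$.

This proves (11). By (9), the terms $3\le m\le m_0$ contribute at most the right side of (7).

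Suppose that $\lambda a\le m_0/10$. By (4), the polynomial $\sum_mc_m(-z)^m=E\prod_i(b-zh(u_i))$ has modulus at most $(1+2a|z|)^\lambda$. Taking $|z|=2/\eta$ gives $|c_m|\le e^{4\max(1,\lambda a)}(\eta/2)^m$. Hence $\sum_{m>m_0}|c_m|\le\eta e^{-m_0/4}$.

Suppose instead that $\lambda a>m_0/10$. Then $\eta=1$, and both $G_\mu(A)$ and $\sum_k\kappa_kw_k$ lie between $0$ and $\lambda^2b^{\lambda-2}\le\lambda^2e^{2-m_0/10}$.

In both cases the error, divided by $\eta$, decreases faster than any power of $d$. This proves (7). The last assertion of the theorem follows from (7) and (8) with $j=1$. □

## 3 Vandermonde isotropy and a comparison among safe samplings

By Theorem 2, a good safe sampling should make the first coefficients $\kappa_k$ as large as (5) permits. We will see that this is achieved by *Vandermonde isotropy*: the sampling $V$ whose density is proportional to
$$\Psi(u_1,\dots,u_\lambda)=\prod_{i<j}(1-\langle u_i,u_j\rangle).$$
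We write $\kappa_k^V$ for its coefficients.

### 3.1 Vandermonde isotropy works

**Theorem 3 (Vandermonde isotropy never loses).** *For all $d,\lambda\ge2$, the sampling $V$ is safe.*

This is an application of the theory of Lorentzian, or completely log-concave, polynomials [2, 7]. The induction below is the standard one of that theory (see also [15]), and is included for completeness.

**Proof.** Take distinct points $x_1,\dots,x_n\in S$ with $n\ge\lambda$. Put $\psi_{ij}=1-\langle x_i,x_j\rangle$ and
$$Q(z)=\sum_{|I|=\lambda}\ \prod_{\{i,j\}\subset I,\ i<j}\psi_{ij}\ \prod_{i\in I}z_i .$$
We show by induction on $\lambda$ that the Hessian $B$ of $Q$, at any $z$ with positive coordinates, has exactly one positive eigenvalue. For $\lambda=2$, $B$ is the all-ones matrix minus a Gram matrix, and $z^TBz>0$, so the claim holds.

Let $\lambda\ge3$. The derivative $\partial_iQ$ is the analogous polynomial of degree $\lambda-1$, evaluated at $(\psi_{ij}z_j)_{j\ne i}$. Its Hessian $B_i$ thus has exactly one positive eigenvalue. By Euler's identity, $B_iz$ is $\lambda-2$ times the $i$th column of $B$, and $\sum_iz_iB_i=(\lambda-2)B$. The reverse Cauchy–Schwarz inequality gives, for all $y$,
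$$y^TB_iy\le\frac{(y^TB_iz)^2}{z^TB_iz}=(\lambda-2)\frac{(By)_i^2}{(Bz)_i}.$$
Summing with weights $z_i$ gives $B\preceq BDB$, where $D=\mathrm{diag}(z_i/(Bz)_i)$. So every positive eigenvalue of $D^{1/2}BD^{1/2}$ is at least 1. This matrix is nonnegative and irreducible, and it fixes the positive vector $D^{-1/2}z$. By Perron–Frobenius, 1 is its largest eigenvalue and is simple. The induction is complete.

It follows that
$$y^TBy\le\frac{(y^TBz)^2}{z^TBz}=\frac{\lambda-1}\lambda\,\frac{\langle y,\nabla Q\rangle^2}{Q},$$
so $\ln Q$ is concave.

For a probability $\nu$ on $S$, put $F(\nu)=\int\Psi\,d\nu^{\otimes\lambda}$. This functional is weakly continuous and rotation invariant. Since $\Psi$ vanishes when two points coincide, $F(\sum_iz_i\delta_{x_i})=\lambda!\,Q(z)$. Hence, for finitely supported $\nu$, averaging finitely many rotated copies of $\nu$ cannot decrease $F$. Such averages can be made to converge to $\sigma$, so $F(\nu)\le F(\sigma)$. By continuity this holds for all $\nu$. Taking for $\nu$ the uniform law on $S\setminus A$ gives $G_V(A)\ge0$. □

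**Theorem 4 (the coefficients of Vandermonde isotropy).** *For all $d,\lambda\ge2$,*
$$\kappa_1^V=\frac1{d+\lambda-2}.$$
*If $\lambda\le d^K$, $d$ is large and $1\le k\le K$, then*
$$\kappa_k^V\ge\frac1{\lambda-1}\Big(1-\frac{C(Ld)^k}\lambda\Big). \tag{12}$$

**Proof.** Let $\xi$ be the vector field on $S^\lambda$ which moves each $u_i$ with velocity $v-\langle v,u_i\rangle u_i$. Put $\Sigma=\sum_i\langle v,u_i\rangle$. Direct differentiation gives
$$\operatorname{div}\xi=-(d-1)\Sigma,\qquad\xi\Psi=-(\lambda-1)\Sigma\,\Psi,\qquad\xi\Sigma=\sum_i(1-\langle v,u_i\rangle^2).$$
So $\int\operatorname{div}(\Sigma\Psi\xi)=0$ reads $(d+\lambda-2)E\Sigma^2=\lambda(d-1)/d$. Since $E\Sigma^2=\lambda(1-(\lambda-1)\kappa_1^V)/d$, the first formula follows.

For (12), we bound the logarithmic potential of the sample through a ratio of partition functions. Let $\ell(t)$ be $\ln(1-t)$ minus its mean under $\varphi$. Rodrigues' formula gives the classical expansion
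$$\ell=-\sum_{k\ge1}\gamma_kP_k,\qquad\gamma_k=\frac1k+\frac1{k+d-2}\in\Big[\frac1k,\frac2k\Big].$$
In particular, $\|\ell\|_2^2=\sum_k\gamma_k^2/N_k\le C$. Put
$$U(x)=\sum_{i\le\lambda}\ell(\langle x,u_i\rangle),\qquad Z_\lambda=\int\exp\Big(\sum_{i<j}\ell(\langle u_i,u_j\rangle)\Big)d\sigma^{\otimes\lambda}.$$
Then $E\int e^Ud\sigma=Z_{\lambda+1}/Z_\lambda$.

Let $E'$ and $\kappa_k'$ refer to Vandermonde isotropy with $\lambda+1$ points. It is safe, so (5) applies to it. We have $Z_\lambda/Z_{\lambda+1}=E'e^{-U(u_{\lambda+1})}$, and Jensen's inequality gives
$$\ln\frac{Z_{\lambda+1}}{Z_\lambda}\le E'U(u_{\lambda+1})=\lambda\sum_k\gamma_k\kappa_k'\le2(K-1)+\frac{2\lambda}{N_K}\le C.$$
Since $\int U\,d\sigma=0$, we deduce
$$E\|U\|_1^2\le4E\int U_+^2\,d\sigma\le8E\int e^Ud\sigma\le C.$$
Also $\|U\|_2\le C\lambda$ for every sample. As $\lambda^{2/L}\le e^2$, interpolation gives
$$\|U\|_{L/(L-1)}\le\|U\|_1^{1-2/L}\|U\|_2^{2/L}\le C(1+\|U\|_1).$$
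By (2), $E\|U_k\|_2^2\le CL^k$. On the other hand,
$$E\|U_k\|_2^2=\frac{\gamma_k^2}{N_k}\sum_{i,j}E\,P_k(\langle u_i,u_j\rangle)=\frac{\gamma_k^2}{N_k}\,\lambda\big(1-(\lambda-1)\kappa_k^V\big).$$
As $N_k/\gamma_k^2\le Cd^k$, this proves (12). □

### 3.2 The best safe sampling

We need the harmonic weights of a cap. Let $\tilde P_k$ be the Gegenbauer polynomials for dimension $d+2$. Integrate the equation $((1-t^2)\varphi P_k')'=-k(k+d-2)\varphi P_k$ over $[t,1]$, and use $P_k'=\frac{k(k+d-2)}{d-1}\tilde P_{k-1}$. This gives, for $A=A_t$,
$$\|h_k\|_2^2=N_k\Big(\int_t^1P_k\varphi\Big)^2=N_k\Big(\frac{(1-t^2)\varphi(t)}{d-1}\Big)^2\tilde P_{k-1}(t)^2. \tag{13}$$

**Theorem 5 (the exact optimum for two offspring).** *Let $\lambda=2$ and $d\ge2$. Every safe $\mu\ne V$ satisfies $H_\mu(A_t)<H_V(A_t)$ for all $|t|<1$. In particular, $R_\mu<R_V$.*

**Proof.** Here $G_\mu(A_t)=\sum_k(N_k\kappa_k)\,\|h_k\|_2^2/N_k$. For $k\ge2$ and $|t|<1$ we have $|\tilde P_{k-1}(t)|<1=\tilde P_0$. By (5) and (13), the sum is maximal exactly when $N_1\kappa_1=1$. This means $p_2(x,y)=1-\langle x,y\rangle$. □

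From now on, *regime $\alpha$* means that $\lambda\to\infty$ and $\ln\lambda/\ln d\to\alpha\in[0,\infty)$. Populations of order $\ln d$, for example, are in regime 0. We put
$$\delta=\frac1{d+\lambda},\qquad n=\max(1,\lfloor\alpha\rfloor).$$
All terms $o(\cdot)$ are uniform over safe samplings and Borel sets.

**Theorem 6 (one sampling is best for all fitness functions).** *Consider regime $\alpha$, where $\alpha$ is not a positive integer. For every safe $\mu$ and every Borel set $A$,*
$$H_\mu(A)\le(1+o(\delta))\,H_V(A).$$
*On the sphere function with perfect line search,*
$$\sup_{\mu\ \mathrm{safe}}\frac{R_\mu}{R_0}-1\ \sim\ \frac{R_V}{R_0}-1\ \sim\ \frac{(2\ln\lambda)^{n-1}}{n!}\,\delta .$$
*In regime $\alpha=1$, we have $R_V/R_0-1\sim\delta$, and every safe $\mu$ satisfies $G_\mu(A)\le2G_V(A)+o(\delta)H_0(A)$ for all $A$.*

**Proof.** Fix an integer $K>\alpha$. Since $n+1>\max(1,\alpha)$, we have $(L/d)^{n+1}=o(\delta)$. So in every regime, Theorem 2 gives
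$$G_\mu(A)=\sum_{k\le n}\kappa_kw_k(A)+o(\delta)H_0(A). \tag{14}$$
By Theorem 3, this also applies to $V$. We compare coefficients using (5) and Theorem 4.

- If $\alpha<1$, then $n=1$ and $\kappa_1-\kappa_1^V\le\frac1d-\frac1{d+\lambda-2}\le\lambda/d^2=o(\delta/L)$.
- If $\alpha>1$ is not an integer and $k\le n$, then $\kappa_k-\kappa_k^V\le C(Ld)^k/\lambda^2=o(\delta/L^k)$.
- If $\alpha=1$, then $n=1$ and $\kappa_1\le\min(\frac1d,\frac1{\lambda-1})\le2\kappa_1^V$.

Since $0\le w_k\le CL^kH_0$ and $H_0\le H_V$, the assertions on arbitrary sets follow. In all three cases we also have $\kappa_k^V\sim\delta$ for $k\le n$.

We turn to the sphere function. Inserting (14) in (1) gives
$$R_V-R_0=\sum_{k\le n}\kappa_k^VJ_k+o(\delta)R_0,\qquad J_k=\int_0^1\frac t{1-t^2}\,w_k(A_t)\,dt.$$
Put $q=\tilde P_{k-1}^2$. Under naive sampling, $M$ has density $\lambda\Phi^{\lambda-1}\varphi$. By (13) and an integration by parts,
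$$\begin{aligned}J_k&=\frac{N_k}{2(d-1)^2}\int_0^1\lambda\,(\Phi^{\lambda-1})'\;t(1-t^2)\,\varphi\,q\,dt\\&=\frac{N_k}{2(d-1)^2}\,E_0\Big[\big((dM^2-1)q(M)-M(1-M^2)q'(M)\big)1_{M>0}\Big].\end{aligned}$$
As $d\to\infty$, the coefficients of $d^{(k-1)/2}\tilde P_{k-1}(y/\sqrt d)$ tend to those of the monic Hermite polynomial. So the polynomial inside the expectation, multiplied by $d^{k-1}$, has degree $2k$ in $y=\sqrt d\,M$, bounded coefficients, and leading coefficient tending to 1.

For $y\to\infty$ with $y=o(\sqrt d)$, we have
$$\sigma(A_{y/\sqrt d})\ge d^{-1/2}\varphi\big((y+1)/\sqrt d\big)=e^{-(1+o(1))y^2/2}.$$
Together with (3), this shows that $\sqrt d\,M_+/\sqrt{2\ln\lambda}\to1$ under naive sampling, in probability and with all moments. As $N_k\sim d^k/k!$, we obtain
$$J_k\sim\frac{(2\ln\lambda)^k}{2d\,k!}.$$
By (1) and (3),
$$\tfrac12E_0M_+^2\le R_0\le\int_0^\infty\min(1,\lambda e^{-(d-1)x})\,dx=\frac{1+\ln\lambda}{d-1},$$
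so $R_0\sim\ln\lambda/d$. Hence $J_k/R_0\sim(2\ln\lambda)^{k-1}/k!$, and the term $k=n$ dominates. This gives the asymptotics of $R_V/R_0-1$ in all three cases.

Finally, when $\alpha$ is not a positive integer, the first assertion and (1) give $R_\mu\le(1+o(\delta))R_V$. This gives the asymptotics of the supremum. □

### 3.3 Stratification falls short

Call a sampling *negatively correlated* if the numbers of offspring in any two disjoint sets have nonpositive covariance. For a safe sampling, this means $p_2\le\lambda/(\lambda-1)$. The following samplings, after a uniformly random orthogonal transformation, are safe and negatively correlated:

1. every stratification into $\lambda$ parts of equal measure, including those of [12];
2. every determinantal process with constant intensity whose kernel is an orthogonal projection of rank $\lambda$.

Indeed, before the random transformation, $p_2\le\lambda/(\lambda-1)$ is immediate in both cases. The probability of missing $A$ is a product $\prod_{i\le\lambda}(1-a_i)$ with $a_i\in[0,1]$ and $\sum_ia_i=\lambda\sigma(A)$, so it is at most $(1-\sigma(A))^\lambda$. Both inequalities are preserved by averaging.

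**Theorem 7 (negative correlation loses almost all of the gain).** *In every regime $\alpha$, a safe negatively correlated sampling satisfies $G_\mu(A)\le o(\delta)H_0(A)$ for all $A$. In particular, $R_\mu/R_0-1=o(\delta)$.*

**Proof.** Write $\rho=\langle x,y\rangle$ and
$$W=\lambda-(\lambda-1)p_2=1+(\lambda-1)\sum_{k\ge1}N_k\kappa_kP_k(\rho).$$
This is a continuous probability density on $S\times S$, with $0\le W\le\lambda$ and $\int WP_k=(\lambda-1)\kappa_k$. By (3),
$$\int W\rho^2\le\int_0^1\min\big(1,2\lambda(1-t)^{(d-1)/2}\big)\,dt\le CL/d.$$
Laplace's formula reads $P_k(t)=E(t+i\sqrt{1-t^2}\,\zeta)^k$, where $\zeta$ is a coordinate of a uniform unit vector of $\mathbb R^{d-1}$. It gives $|P_k(t)|\le t^2+1/(d-1)$ for $k\ge2$. Since $P_1(t)=t$, we get $(\lambda-1)\kappa_k\le C\sqrt{L/d}$ for all $k\ge1$. When $\lambda\ge d$, the result follows from (8) and (14).

When $\lambda<d$, we may take $n=1$. Evaluating $W\ge0$ at $\rho=-\lambda^{-1/2}$ and using (5) gives
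$$\frac{d\kappa_1}{\sqrt\lambda}\le\frac1{\lambda-1}+\frac1\lambda+\frac1{d-1}\le\frac4\lambda .$$
So $\kappa_1\le4/(d\sqrt\lambda)=o(\delta/L)$, and (8) and (14) apply again. □

## 4 Conclusion

Stratified and antithetic isotropy improve on naive sampling in different senses. For polynomial populations in high dimension, a sampling that keeps a fixed percentage of gain on one fitness must lose on another. Among samplings that never lose, Vandermonde isotropy is asymptotically the best in every regime $\alpha$ other than a positive integer, and this choice requires no knowledge of the fitness. Its gain on the sphere function is small, but it exceeds that of every stratification by an unbounded factor. By Theorem 7, reaching the optimum requires *positive* correlation between the numbers of offspring in some disjoint regions.

Several cases remain open. At $\alpha=1$ we determine the optimal gain only within a factor 2. We claim no optimality at $\alpha=2,3,\dots$, for fixed $\lambda\ge3$, or for populations larger than every power of $d$. Safety compares single generations, and we have turned it into a convergence rate only on the sphere function. We have not studied the cost of drawing a Vandermonde sample.

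## References

1. K. Alishahi and M. Zamani. The spherical ensemble and uniform distribution of points on the sphere. *Electron. J. Probab.*, 20, 2015.
2. N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials III: Mason's ultra-log-concavity conjecture for independent sets of matroids. *Proc. Amer. Math. Soc.*, 152:1969–1981, 2024.
3. F. Baccelli and E. O'Reilly. Reach of repulsion for determinantal point processes in high dimensions. *J. Appl. Probab.*, 55, 2018.
4. D. Bakry and M. Émery. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*. Springer, 1985.
5. R. J. Berman. The spherical ensemble and quasi-Monte-Carlo designs. arXiv:1906.08533, 2019.
6. B. Błaszczyszyn and D. Yogeshwaran. On comparison of clustering properties of point processes. *Adv. Appl. Probab.*, 46, 2014.
7. P. Brändén and J. Huh. Lorentzian polynomials. *Ann. of Math.*, 192:821–891, 2020.
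8. D. Brockhoff, A. Auger, N. Hansen, D. V. Arnold, and T. Hohm. Mirrored sampling and sequential selection for evolution strategies. In *PPSN XI*, 2010.
9. M.-L. Cauwet et al. Fully parallel hyperparameter search: reshaped space-filling. In *ICML*, 2020.
10. F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
11. J. Duoandikoetxea. Reverse Hölder inequalities for spherical harmonics. *Proc. Amer. Math. Soc.*, 101:487–491, 1987.
12. S. Gelly, J. Mary, and O. Teytaud. On the ultimate convergence rates for isotropic algorithms and the best choices among various forms of isotropy. In *PPSN IX*, 2006.
13. L. Goldstein, Y. Rinott, and M. Scarsini. Stochastic comparisons of stratified sampling techniques for some Monte Carlo estimators. *Bernoulli*, 17, 2011.
14. H. Lin, H. Chen, T. Zhang, C. Laroche, and K. Choromanski. Demystifying orthogonal Monte Carlo and beyond. arXiv:2005.13590, 2020.
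15. Y. Shenfeld and R. van Handel. Mixed volumes and the Bochner method. *Proc. Amer. Math. Soc.*, 147, 2019.
16. H. Wang, M. Emmerich, and T. Bäck. Mirrored orthogonal sampling for covariance matrix adaptation evolution strategies. *Evolutionary Computation*, 27(4):699–725, 2019.
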